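\documentclass[a4paper,11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dec}{\mathrm{dec}}

\title{Characterization of Single-Peaked Domains by\\ Strategy-Proof Fairness to Overlapping Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random social choice rule meets a system of group quotas if, whenever a group agrees on its best alternative, that alternative receives at least the group's quota of probability. Quotas of disjoint groups add up. Earlier work describes the strategy-proof group-fair rules after assuming single-peaked preferences. We show that, for overlapping groups, single-peakedness can be derived. Our hypothesis is that the agents can be split into five blocks, arranged in a cycle, so that the quotas of the five unions of neighboring blocks total more than $2$. Every random dictatorship has total exactly $2$. For any such quotas, and for strict preferences over finitely many alternatives, we prove two characterizations. (i) A minimally rich domain admits a strategy-proof rule meeting the quotas if and only if it is single-peaked on a tree. (ii) An arbitrary domain admits a lottery over strategy-proof deterministic rules that meets the quotas if and only if its restriction to the alternatives that can be ranked first is single-peaked on a line. We assume no connectedness of the domain, and no unanimity, anonymity or tops-only property of the rule. The threshold is sharp. On a minimally rich domain with an odd number $n\ge5$ of agents, the largest quota that a strategy-proof rule can give to every pair is $2/(n-1)$ if the domain is single-peaked on a tree. Otherwise it is $2/n$, the quota of uniform random dictatorship.
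\end{abstract}

\section{Introduction}\label{sec:intro}
A random social choice rule turns rankings of alternatives into a lottery, which may also be read as a division of a budget. One way to treat groups of agents fairly is to reserve a part of the probability for each group. Sreedurga, Sadhukhan, Roy and Narahari \cite{SSRN} introduced such reservation quotas for a fixed partition of the agents, and characterized the unanimous and strategy-proof rules that respect them under single-peaked preferences. This paper asks the converse question: on which preference domains can group quotas be met by a strategy-proof rule at all?

\medskip
\noindent{\bf Single-Peaked Domains}. With unrestricted preferences over three or more alternatives, every unanimous and strategy-proof rule is a random dictatorship \cite{Gibbard}. Single-peakedness on a line \cite{Black} or on a tree \cite{Demange} allows many other rules \cite{Moulin,EPS,PRS}. On a line, all of them are lotteries over strategy-proof deterministic rules \cite{PRSS,PU}. On a tree this can fail \cite{PRS}.

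An informal conjecture attributed to Gul says that some form of single-peakedness is also \emph{necessary} for well-behaved strategy-proof rules to exist \cite{Barbera,CSZ}. For deterministic rules, under richness and tops-only assumptions, anonymity leads to single-peakedness or to weakenings of it \cite{CSS,CM,CZ}. Nehring and Puppe \cite{NP} single out median spaces within a class of generalized single-peaked domains. The result closest to ours is due to Chatterji, Sen and Zeng \cite{CSZ}. They prove that a path-connected domain is single-peaked on a tree if it admits a random rule that is strategy-proof, unanimous and tops-only and has a compromise property. More recently, Bhattacharya and Pramanik \cite{BP} needed only minimal richness, but they fix a tree in advance and require a specific family of rules built from that tree to be strategy-proof. Farace \cite{Farace} describes all strategy-proof random rules on domains satisfying a strong connectedness condition. Characterizations of single-peakedness that do not involve incentives appear in \cite{BH,Puppe}.

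\medskip
\noindent{\bf Fairness in Random Social Choice}. Proportional sharing entitles each group $S$ of the $n$ agents to probability $|S|/n$ \cite{Duddy}. For strict preferences it amounts to uniform random dictatorship, and escaping this conclusion was the motivation of \cite{SSRN}. The groups in that paper come from one attribute, such as gender, race or location. When several attributes matter at once, or when all groups of a given size are protected, the groups overlap. Their quotas may then be out of reach of every random dictatorship.

\begin{example}\label{eg:intro}
With five agents, uniform random dictatorship gives $2/5$ to the common favorite of any two agents. On a line we can give $1/2$, by tossing a coin between the second and the fourth peak from the left. On a star we can also give $1/2$: assign $1/2$ to a leaf that is the peak of two or three agents, assign $1$ to a leaf that is the peak of at least four, and put the rest on the center. If three agents favor one leaf and the other two favor two further leaves, half of the probability goes to the center as a compromise. In both cases, the common favorite of four agents is chosen with certainty.
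\end{example}

Our results show that, among minimally rich domains, only the tree structure seen in this example allows the pair quota $2/5$ to be raised, even slightly.

\medskip
\noindent{\bf Contributions}. We work with quotas that add up over disjoint groups. Their \emph{pentagon weight} is the largest total quota of the five groups $N_t\cup N_{t+1}$, over all partitions $N_1,\dots,N_5$ of the agents, with indices modulo $5$. The quotas defined by any random dictatorship have pentagon weight $2$. Fix any quotas of pentagon weight above $2$.

Our first result (Theorem~\ref{thm:tree}) is that a minimally rich domain admits a strategy-proof rule meeting these quotas if and only if it is single-peaked on a tree. Our second result (Theorem~\ref{thm:line}) needs no richness. A domain admits a lottery over strategy-proof deterministic rules that meets the quotas if and only if its restriction to the possible top alternatives is single-peaked on a line. Thus, for minimally rich domains, one fairness requirement yields trees or lines according to the kind of randomization allowed. These theorems establish forms of Gul's conjecture without the connectedness and tops-only assumptions of \cite{CSZ}, and without fixing a tree or a rule. Our fairness axiom is different from the compromise property of \cite{CSZ}, and it needs at least five agents.

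We then draw three consequences. Consistent quotas based on two attributes can be met on every domain, whereas three attributes can produce pentagon weight above $2$. For the Droop quota with $k\ge2$ seats, $q\ge2$ votes per seat and $(k+1)q-1$ agents, a minimally rich domain has exactly one strategy-proof fair rule if it is single-peaked on a tree, and none otherwise. Finally, we determine the best quota for groups of size $q\le n/2$, on every minimally rich domain, when $q$ divides $2n$. For lotteries over deterministic rules we determine it on every domain, for a range of sizes that includes all $q\le n/4$. In these cases the best quota is either that of uniform random dictatorship or the largest one that is arithmetically possible.

\medskip
\noindent{\bf Outline}. Section~\ref{sec:prelims} fixes notation and Section~\ref{sec:groups} defines the fairness notion. In keeping with the terminology of \cite{SSRN}, the characterization through arbitrary random rules is called direct (Section~\ref{sec:dc}), and the one through lotteries over deterministic rules is called an extreme point characterization (Section~\ref{sec:epc}). Section~\ref{sec:discussion} examines the assumptions, and Section~\ref{sec:special} derives the three consequences.

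\section{Preliminaries}\label{sec:prelims}
There are $n$ agents, forming the set $N$, and a finite nonempty set $A$ of alternatives. For a function $\mu:A\to\mathbb R$ and $B\subseteq A$ we write $\mu(B)=\sum_{a\in B}\mu(a)$.

\subsection{Preferences}
A preference $P$ is a strict linear order $\succ_P$ on $A$. Its top is $P(1)$, and its \emph{upper contour sets} are the sets $U(a,P)=\{b: b\succeq_P a\}$. In examples we list a preference from best to worst, as in $abc$. A \emph{domain} $\D$ is any nonempty set of preferences. Let $A^*=\{P(1):P\in\D\}$. The domain is \emph{minimally rich} if $A^*=A$. Throughout, we fix for each $a\in A^*$ one preference $P^a\in\D$ with top $a$.

\begin{definition}
A domain is \textbf{single-peaked on a tree} if there is a tree $T$ with vertex set $A$ such that each $P\in\D$ decreases along every path starting at $P(1)$. Equivalently, all upper contour sets of preferences in $\D$ are connected in $T$. It is \textbf{single-peaked on a line} if $T$ can be taken to be a path.
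\end{definition}

We write $\D^*$ for the domain on $A^*$ obtained by restricting every preference in $\D$ to $A^*$. If $\D$ is minimally rich, then $\D^*=\D$.

\subsection{Social Choice Functions and their Properties}
A \emph{random social choice function} (RSCF) is a map $\varphi:\D^n\to\Delta A$. The probability it gives to $B\subseteq A$ at the profile $P_N$ is $\varphi_B(P_N)$. A \emph{deterministic social choice function} (DSCF) is a map $f:\D^n\to A$, regarded as an RSCF with degenerate outcomes.

\begin{definition}
An RSCF $\varphi$ is \textbf{strategy-proof} if $\varphi_U(P_i,P_{-i})\ge\varphi_U(P_i',P_{-i})$ for every profile $P_N$, agent $i$, report $P_i'\in\D$ and upper contour set $U$ of $P_i$. It is \textbf{decomposable} if it is a convex combination of strategy-proof DSCFs.
\end{definition}

Decomposable rules are strategy-proof, and remain so when the agents learn the random draw before reporting. An example is a \emph{random dictatorship}, which draws an agent from a fixed distribution and selects her top. We use strategy-proofness through the following standard fact.

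\begin{lemma}\label{lem:bloc}
Let $\varphi$ be strategy-proof, and suppose that all agents in $S$ have the same preference $P$ at $P_N$. If $P_N'$ agrees with $P_N$ outside $S$, then $\varphi_U(P_N)\ge\varphi_U(P_N')$ for every upper contour set $U$ of $P$.
\end{lemma}
\begin{proof}
Starting from $P'_N$, change the reports in $S$ to $P$ one at a time. No step lowers the probability of $U$.
\end{proof}

\section{Fairness for Overlapping Groups of Agents}\label{sec:groups}
At a given profile, let $N(a)$ be the set of agents whose top is $a$.

\begin{definition}\label{def:fair}
A \textbf{quota function} is a map $\eta:2^N\to[0,1]$ with $\eta(\emptyset)=0$ and $\eta(S\cup S')\ge\eta(S)+\eta(S')$ for all disjoint $S,S'$. An RSCF $\varphi$ is \textbf{$\eta$-fair} if
\[
\varphi_a(P_N)\ge\eta(N(a))\qquad\text{for all }P_N\in\D^n\text{ and }a\in A.
\]
\end{definition}

In \cite{SSRN}, a group that has one representative and agrees on a top alternative must be represented by that alternative. Definition~\ref{def:fair} keeps only this part of their requirement, so no representative functions are needed. It departs from their model in two ways: groups may overlap, and disjoint groups with the same top receive the sum of their quotas, as under proportional sharing. We allow $\eta(N)<1$, so fairness does not imply unanimity.

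A quota function is monotone under inclusion. Suppose that $S$ and $S'$ are disjoint, everyone in $S$ has top $a$, and everyone in $S'$ has top $a'$. Whether or not $a=a'$, an $\eta$-fair rule satisfies
\begin{equation}\label{eq:two}
\varphi_B(P_N)\ \ge\ \eta(S)\,\one[a\in B]+\eta(S')\,\one[a'\in B]\qquad\text{for all }B\subseteq A.
\end{equation}

\begin{definition}
The \textbf{pentagon weight} of a quota function $\eta$ is
\[
\omega(\eta)=\max\ \sum_{t=1}^5\eta(N_t\cup N_{t+1}),
\]
where $N_6=N_1$ and the maximum is over partitions of $N$ into possibly empty blocks $N_1,\dots,N_5$.
\end{definition}

Each agent lies in two of the five groups. Hence $\omega(\eta)=2$ if $\eta(S)$ is the probability that a random dictator belongs to $S$. If one block is empty, the five groups split into two families of pairwise disjoint groups, and their quotas total at most $2$. So $\omega(\eta)>2$ requires $n\ge5$.

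\begin{example}\label{eg:equal}
Let $1\le q\le n$ be an integer, $k=\lfloor n/q\rfloor$ and $0\le\rho\le1/k$. The quota function that gives $\rho$ to every group of size $q$ is
\[
\eta^{q,\rho}(S)=\rho\,\lfloor |S|/q\rfloor .
\]
Example~\ref{eg:intro} concerns $n=5$ and $q=2$, where the pentagon weight exceeds $2$ as soon as $\rho>2/5$.
\end{example}

\begin{observation}\label{obs:weight}
If $k\ge2$ and $n\ge(k+\frac12)q$, then $\omega(\eta^{q,\rho})\ge(2k+1)\rho$.
\end{observation}
\begin{proof}
Take blocks of sizes $\lceil q/2\rceil,\lfloor q/2\rfloor,\lceil q/2\rceil,\lfloor q/2\rfloor$ and $n-2q$. The last size is at least $(k-2)q+\lceil q/2\rceil$. Three of the five groups therefore have size $q$, and the other two have size at least $(k-1)q$.
\end{proof}

Let $\bar\eta$ agree with $\eta$ except that $\bar\eta(N)=1$. It is again a quota function, and every $\bar\eta$-fair rule is $\eta$-fair.

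\section{Direct Characterization (DC)}\label{sec:dc}
We first show that all quota functions can be met on a tree. We then prove the converse, which is the main step.

\subsection{DC: A Fair Rule on Every Tree}
Let $\D$ be single-peaked on $T$, and choose a root. At a given profile, let $S_a$ be the set of agents whose top is $a$ or a descendant of $a$. The \emph{transfer rule} $\pi$ is defined by
\begin{equation}\label{eq:rule}
\pi_a(P_N)=\bar\eta(S_a)-\sum_{c\text{ child of }a}\bar\eta(S_c).
\end{equation}
Votes move toward the root, and each vertex receives the additional quota obtained by pooling the votes that meet there. On a line this is a probabilistic fixed ballot rule \cite{EPS}. On a tree it belongs to the class described in \cite{PRS}.

\begin{proposition}\label{prop:rule}
If $\D$ is single-peaked on a tree, the transfer rule is strategy-proof and $\eta$-fair for every quota function $\eta$. Its outcome is supported on the smallest subtree $K$ containing the reported tops. In particular, it is unanimous.
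\end{proposition}
\begin{proof}
The set $S_a$ is the disjoint union of $N(a)$ and the sets $S_c$ for the children $c$ of $a$. Hence $\pi_a(P_N)\ge\eta(N(a))\ge0$.

Let $U$ be a connected set, let $u$ be its vertex closest to the root, and let $\partial U$ consist of the vertices outside $U$ whose parent is in $U$. Summing \eqref{eq:rule} gives
\begin{equation}\label{eq:tele}
\pi_U(P_N)=\bar\eta(S_u)-\sum_{c\in\partial U}\bar\eta(S_c).
\end{equation}
For $U=A$ this equals $1$, so $\pi$ is an $\eta$-fair RSCF. Now let $U$ be an upper contour set of agent $i$. When truthful, she belongs to $S_u$ and to no $S_c$ with $c\in\partial U$. A misreport can only shrink $S_u$ or enlarge some $S_c$. By monotonicity it cannot increase \eqref{eq:tele}.

Finally, if $a\notin K$, all tops lie in one component of $T-a$. Then either $S_a=\emptyset$, or $S_a=S_c=N$ for one child $c$. In both cases $\pi_a(P_N)=0$.
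\end{proof}

\subsection{DC: Fairness and Single-Peakedness on a Tree}
We pass from fairness to trees through a condition on three upper contour sets.

\begin{definition}\label{def:tri}
A minimally rich domain, with its chosen preferences $(P^a)_{a\in A}$, has the \textbf{triangle property} if $U\cap V\cap W\ne\emptyset$ whenever $a,b,c$ are distinct alternatives and
\begin{enumerate}[(i),itemsep=0pt]
\item $U$ contains $a,c$ and is an upper contour set of some $R\in\D$;
\item $V$ contains $a,b$ and is an upper contour set of $P^a$ or of $P^b$;
\item $W$ contains $b,c$ and is an upper contour set of $P^b$ or of $P^c$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:pentagon}
Let $\D$ be minimally rich and $\omega(\eta)>2$. If there is a strategy-proof and $\eta$-fair RSCF $\varphi$ on $\D^n$, then $\D$ has the triangle property.
\end{lemma}
\begin{proof}
Choose a partition for which the numbers $\eta_t=\eta(N_t\cup N_{t+1})$ total more than $2$. Take $a,b,c,R,U,V,W$ as in Definition~\ref{def:tri}, and put $r=R(1)$. Let $Q$ be the profile at which the blocks $N_1,\dots,N_5$ report
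\[
R,\quad R,\quad P^a,\quad P^b,\quad P^c,
\]
respectively. Define $\mu(x)=\varphi_x(Q)-\eta_1\one[x=r]$. By fairness, $\mu$ is nonnegative. Its total mass is $1-\eta_1$.

If $V$ is an upper contour set of $P^a$, let $N_3$ switch to $P^b$. Otherwise let $N_4$ switch to $P^a$. After the switch, $N_3\cup N_4$ has a common top in $V$, and $N_1\cup N_2$ still has top $r$. Lemma~\ref{lem:bloc} and \eqref{eq:two} give $\varphi_V(Q)\ge\eta_3+\eta_1\one[r\in V]$. The same argument applies to $W$, with the blocks $N_4$ and $N_5$. Thus
\[
\mu(V)\ge\eta_3\qquad\text{and}\qquad\mu(W)\ge\eta_4 .
\]
Next, starting from $Q$, let $N_2$ switch to $P^a$ and $N_1$ switch to $P^c$. Then $N_2\cup N_3$ has top $a$, and $N_5\cup N_1$ has top $c$. Lemma~\ref{lem:bloc}, applied to $N_1\cup N_2$, gives $\varphi_U(Q)\ge\eta_2+\eta_5$. Since $r\in U$,
\[
\mu(U)\ge\eta_2+\eta_5-\eta_1 .
\]
If $U\cap V\cap W$ were empty, we would have $\mu(U)+\mu(V)+\mu(W)\le2(1-\eta_1)$. The three lower bounds would then give $\eta_1+\dots+\eta_5\le2$, a contradiction.
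\end{proof}

The next proof builds a tree by removing a last-ranked alternative, as in Trick's recognition algorithm \cite{Trick}. The triangle property supplies the vertex to which that alternative is attached.

\begin{lemma}\label{lem:leaf}
A minimally rich domain with the triangle property is single-peaked on a tree.
\end{lemma}
\begin{proof}
We use induction on $|A|$. The case $|A|\le2$ is immediate. Otherwise, let $z$ be last in some preference of $\D$, and let $y$ be second in $P^z$.

First we show that
\begin{equation}\label{eq:yz}
y\succ_{P^x}z\qquad\text{for all }x\notin\{y,z\}.
\end{equation}
Apply the triangle property with $(a,b,c)=(y,z,x)$ and
\[
U=A\setminus\{z\},\qquad V=\{z,y\},\qquad W=U(z,P^x).
\]
The common point must be $y$, which proves \eqref{eq:yz}.

Next we show that, for every preference in $\D$,
\begin{equation}\label{eq:leaf}
\text{an upper contour set containing $z$ and another alternative contains $y$.}
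\end{equation}
Let $U$ be an upper contour set containing $z$ and some $x\notin\{y,z\}$. Apply the triangle property with $(a,b,c)=(z,y,x)$, $V=\{z,y\}$ and $W=U(y,P^x)$. By \eqref{eq:yz} we have $V\cap W=\{y\}$, so $y\in U$.

Restrict all preferences to $A'=A\setminus\{z\}$, keeping the restrictions of $P^a$, $a\in A'$, as the chosen ones. The restricted domain is minimally rich. To verify its triangle property, extend three sets as in Definition~\ref{def:tri} to upper contour sets of the original preferences, adding $z$ where needed. The extended sets have a common point. If this point is $z$, then $y$ is also a common point by \eqref{eq:leaf}. So the restricted sets intersect.

By induction, the restricted domain is single-peaked on a tree $T'$. Attach $z$ to $y$. Every upper contour set $U$ is either $\{z\}$, or has $U\setminus\{z\}$ connected in $T'$. In the latter case \eqref{eq:leaf} shows that $U$ is connected in the enlarged tree.
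\end{proof}

\begin{theorem}\label{thm:tree}
Let $\eta$ be a quota function with $\omega(\eta)>2$, and let $\D$ be minimally rich. There is a strategy-proof and $\eta$-fair RSCF on $\D^n$ if and only if $\D$ is single-peaked on a tree.
\end{theorem}
\begin{proof}
(Necessity) Combine Lemmas~\ref{lem:pentagon} and~\ref{lem:leaf}.

(Sufficiency) Use Proposition~\ref{prop:rule}.
\end{proof}

Consequently, if one quota function of pentagon weight above $2$ can be met by a strategy-proof rule on a minimally rich domain, then all quota functions can, for every number of agents.

\subsection{DC: Uniqueness of the Fair Rule}
Call $\eta$ \emph{constant-sum} if $\eta(S)+\eta(N\setminus S)=1$ for all $S\subseteq N$. Such quotas determine the whole rule, including its outcomes at profiles where no protected group agrees on a top.

\begin{theorem}\label{thm:unique}
Let $\eta$ be a constant-sum quota function, and let $\D$ be minimally rich and single-peaked on a tree. The transfer rule is the only strategy-proof and $\eta$-fair RSCF on $\D^n$.
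\end{theorem}

The proof is in Appendix~\ref{app:unique}. It shows inductively that the agents with outermost tops do at least as well under any such rule as under the transfer rule, and that this forces the two lotteries to coincide.

\section{Extreme Point Characterization (EPC)}\label{sec:epc}
We now require the rule to be decomposable and let $\D$ be arbitrary. Only the lottery has to be fair. Nothing beyond strategy-proofness is asked of its deterministic components.

\subsection{EPC: Conflicting Contests}
\begin{definition}
A \textbf{contest} is a pair $(P,x)\in\D\times A^*$. A group $S$ \textbf{wins} $(P,x)$ under a DSCF $f$ if $f$ selects $x$ when the agents in $S$ report $P^x$ and all others report $P$. For $w\in A^*$ we write
\[
(P,x)\to(P^x,w)\qquad\text{if } w\succ_P x .
\]
Two contests \textbf{conflict} if there is an arrow between them in either direction. We abbreviate $(P^y,x)$ to $[y,x]$.
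\end{definition}

For instance, $[y,x]\to[x,y]$ for all distinct $x,y\in A^*$.

\begin{lemma}\label{lem:conflict}
Under a strategy-proof DSCF, two disjoint groups cannot win two conflicting contests, one each.
\end{lemma}
\begin{proof}
Suppose that $S$ wins $(P,x)$, that $S'\subseteq N\setminus S$ wins $(P^x,w)$, and that $w\succ_Px$. The agents in $S$ report $P^x$ at both profiles. At the first profile, all other agents have preference $P$. By moving to the second profile they change the outcome from $x$ to $w$, contrary to Lemma~\ref{lem:bloc}.
\end{proof}

A \emph{closed $5$-walk} is a cyclic sequence of five contests, not necessarily distinct, in which consecutive contests conflict. The next lemma derives single-peakedness from the absence of such a walk. As in the characterization of Ballester and Haeringer \cite{BH}, the obstructions involve three or four alternatives.

\begin{lemma}\label{lem:walk}
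If there is no closed $5$-walk, then $\D^*$ is single-peaked on a line.
\end{lemma}
\begin{proof}
All alternatives in this proof belong to $A^*$. Call a member of a triple \emph{safe} if no preference in $\D$ ranks it last within that triple.

\smallskip
\noindent\textbf{Step 1: every triple has a safe member.} For each member $u$ of the triple, let $\sigma(u)$ be the member that $P^u$ ranks second within it. The map $\sigma$ has no fixed point, so it is a $3$-cycle or contains a $2$-cycle.

In the first case, name the members so that $P^x,P^y,P^z$ restrict to $xyz$, $yzx$, $zxy$. Then
\[
[x,z]\to[z,y]\to[y,x]\to[x,z].
\]
Traversing one of these conflicts twice more gives a closed $5$-walk. So this case does not occur.

In the second case, name the members so that $P^x,P^y,P^z$ restrict to $xzy$, $yzx$, $zyx$. If some $R\in\D$ ranked $z$ last in the triple, we would have the closed $5$-walk
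\[
(R,z)\to[z,x]\to[x,y]\to[y,z]\to[z,y]\leftarrow(R,z).
\]
Hence $z$ is safe.

\smallskip
\noindent\textbf{Step 2: construction of the line.} Let $e$ be the worst member of $A^*$ in some preference of $\D$. Order $A^*$ by setting $x<y$ when $x\succ_{P^e}y$. Thus $e$ is the least element. We claim that $y$ is safe in $\{x,y,z\}$ whenever $x<y<z$.

The alternative $z$ is not safe, because $P^e$ ranks it last in the triple. If $x=e$, then $x$ is not safe either, and Step 1 proves the claim. Now let $e<x<y<z$, and suppose that $y$ is not safe. By Step 1, $x$ is safe in $\{x,y,z\}$, so $x\succ_{P^z}y$. We have just shown that $y$ is safe in $\{e,y,z\}$, so $y\succ_{P^z}e$. Together with $x\succ_{P^e}y\succ_{P^e}z$, these comparisons give the closed $5$-walk
\[
[z,e]\to[e,y]\to[y,x]\leftarrow[z,y]\leftarrow[e,z]\leftarrow[z,e].
\]
This contradiction proves the claim.

Finally, let $P\in\D$, and let $y$ lie strictly between $P(1)$ and $z$ in the order $<$. Then $y$ is safe in $\{P(1),y,z\}$, so $y\succ_Pz$. This is single-peakedness on the line.
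\end{proof}

\subsection{EPC: Fairness and Single-Peakedness on a Line}
A closed $5$-walk limits the quotas that a decomposable rule can meet. We prove the limit for a more general cyclic arrangement of groups, which is needed in Section~\ref{sec:special}. The counting step is Katona's cycle argument \cite{Katona}.

\begin{lemma}\label{lem:arcs}
Let $s,L$ be positive integers with $2s\le L\le5s/2$. Partition $N$ into blocks $N_0,\dots,N_{L-1}$, and put $G_t=N_t\cup\dots\cup N_{t+s-1}$, with indices modulo $L$. If $\D^*$ is not single-peaked on a line and some decomposable RSCF on $\D^n$ is $\eta$-fair, then
\[
\sum_{t=0}^{L-1}\eta(G_t)\le s .
\]
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:walk} there is a closed $5$-walk. Name its contests $c_0,c_2,c_4,c_1,c_3$, in that order. Then $c_i$ and $c_j$ conflict whenever $j-i\in\{2,3\}$.

Fix a strategy-proof DSCF. Call $t\in\{0,\dots,L-1\}$ \emph{successful} if $G_t$ wins $c_{\lfloor5t/L\rfloor}$. Let $I_t=\{t,\dots,t+s-1\}$ be the corresponding arc of indices modulo $L$. If $t<t'$ and $I_t\cap I_{t'}=\emptyset$, then $s\le t'-t\le L-s$. Since $s\ge2L/5$, this gives $2\le5(t'-t)/L\le3$, and hence
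\[
\lfloor5t'/L\rfloor-\lfloor5t/L\rfloor\in\{2,3\}.
\]
So $G_t$ and $G_{t'}$ are disjoint and their contests conflict. By Lemma~\ref{lem:conflict}, the arcs of successful indices intersect pairwise.

There are at most $s$ successful indices. Indeed, if $t$ is successful, every other successful arc belongs to one of the $s-1$ pairs $\{I_{t+r-s},I_{t+r}\}$ with $1\le r<s$. The two arcs in each pair are disjoint, because $L\ge2s$.

Now draw the DSCF from a decomposition of the fair rule. By fairness, $t$ is successful with probability at least $\eta(G_t)$. Taking the expected number of successful indices proves the inequality.
\end{proof}

\begin{theorem}\label{thm:line}
Let $\eta$ be a quota function with $\omega(\eta)>2$, and let $\D$ be any domain. There is a decomposable and $\eta$-fair RSCF on $\D^n$ if and only if $\D^*$ is single-peaked on a line. The ``if'' part holds for every quota function.
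\end{theorem}
\begin{proof}
(Necessity) Apply Lemma~\ref{lem:arcs} with $L=5$ and $s=2$.

(Sufficiency) List $A^*$ along the line as $a_1,\dots,a_m$. Let $S_t=N(a_1)\cup\dots\cup N(a_t)$, with $S_0=\emptyset$. For $\theta\in(0,1]$, let $f_\theta$ select $a_t$ for the least $t$ with $\bar\eta(S_t)\ge\theta$. This is one of Moulin's min-max rules \cite{Moulin}.

To check strategy-proofness, suppose that $a_t$ is selected. An agent whose top is left of $a_t$ already belongs to $S_{t-1}$. She cannot enlarge this set, so she cannot move the outcome to the left. An agent whose top is right of $a_t$ cannot shrink $S_t$, so she cannot move the outcome to the right. Neither can gain.

Draw $\theta$ uniformly. Only finitely many different rules $f_\theta$ occur, and $a_t$ is selected with probability $\bar\eta(S_t)-\bar\eta(S_{t-1})\ge\eta(N(a_t))$. Alternatives outside $A^*$ are nobody's top, so the rule is $\eta$-fair.
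\end{proof}

\section{Discussion on the Assumptions}\label{sec:discussion}
The first example shows that Theorem~\ref{thm:tree} fails without minimal richness. The second shows that $\omega(\eta)>2$ cannot be weakened, in either characterization, to the requirement that no random dictatorship is fair.

\begin{example}
The domain $\{abc,acb,cba\}$ has only two tops. By Theorem~\ref{thm:line}, every quota function is met by a decomposable rule. Yet $\{a,b\}$, $\{a,c\}$ and $\{b,c\}$ are all upper contour sets, so the domain is not single-peaked on a tree.
\end{example}

\begin{example}
Let $A=\{0,1\}^2$, and let $\D$ consist of the preferences that rank last the corner opposite their top. These are the separable preferences. For odd $n\ge3$, majority voting on each coordinate is strategy-proof \cite{BSZ}. It meets the quota function that gives $1$ to majorities and $0$ to other groups, which no random dictatorship meets. The domain is minimally rich. It is not single-peaked on a tree, because all four sides of the square are upper contour sets.
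\end{example}

The remaining examples use the domain $\mathcal C=\{abc,bca,cab\}$, which is minimally rich and not single-peaked on a tree. Let $\alpha,\beta,\gamma$ count the agents with tops $a,b,c$. Consider a rule that gives $a,b,c$ the probabilities $g(\alpha,\beta)$, $g(\beta,\gamma)$, $g(\gamma,\alpha)$, where $g$ is nondecreasing in its first argument and nonincreasing in its second. Such a rule is strategy-proof: a misreport cannot raise the probability of the agent's best alternative or lower that of her worst.

\begin{example}
Theorem~\ref{thm:tree} needs the quotas of disjoint groups to add up. Let $n=5$. Put $g(\alpha,\beta)=0$ if $\alpha\le1$ and $\beta\ge2$, and $g(\alpha,\beta)=1/2$ otherwise. The three counts are neither all at most $1$ nor all at least $2$, so exactly one alternative gets probability $0$. This rule on $\mathcal C$ gives $1/2$ to the common top of any two agents, but no more to that of four. In contrast, the necessity proof of Theorem~\ref{thm:line} never adds quotas at a single profile.
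\end{example}

\begin{example}\label{eg:eleven}
Let $n=11$, and allocate two seats, each worth probability $1/2$, on $\mathcal C$. Give both seats to $a$ if $\alpha\ge7$ and $\beta\le1$. Give one each to $a$ and $b$ if $\alpha\ge4$, $2\le\beta\le6$ and $\gamma\le3$. Define four more cases by cyclic rotation. The six cases are mutually exclusive and contain $3(9+17)=78=\binom{13}{2}$ count vectors, so they cover all profiles. The alternative $a$ gets at least one seat exactly when
\[
(\alpha\ge2\text{ and }\beta\le3)\qquad\text{or}\qquad(\alpha\ge4\text{ and }\beta\le6).
\]
The rule therefore has the monotone form above. Five supporters obtain one seat and ten obtain both, so the rule is $\eta^{5,1/2}$-fair. Thus, for some group sizes, the proportional quota (here $5/11$) can be exceeded without a tree.
\end{example}

\section{Special Cases}\label{sec:special}
\subsection{Groups Defined by Attributes}
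An \emph{attribute} is a partition of $N$ into nonempty groups. Given several attributes, assign a number $\eta_G\ge0$ to each group $G$ of each attribute. Call these numbers \emph{consistent} if they total at most $1$ over every family of pairwise disjoint groups. Consistent numbers induce a quota function: $\eta(S)$ is the largest total over a family of pairwise disjoint groups contained in $S$.

\begin{theorem}\label{thm:attr}
\begin{enumerate}[(i),itemsep=0pt]
\item With one or two attributes, the quota function induced by any consistent numbers is met by a random dictatorship on every domain.
\item For every $n\ge5$, there are three attributes and consistent numbers whose induced quota function has pentagon weight above $2$. Theorems~\ref{thm:tree} and~\ref{thm:line} therefore apply to it.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Adding a trivial attribute with number $0$ if necessary, assume that there are two. Minimize $\sum_iw_i$ over $w\ge0$, subject to $\sum_{i\in G}w_i\ge\eta_G$ for all groups $G$. The dual program maximizes $\sum_G\eta_Gy_G$ over $y\ge0$, subject to $\sum_{G\ni i}y_G\le1$ for all agents $i$. Its matrix is the incidence matrix of a bipartite multigraph, with groups as vertices and agents as edges. Such a matrix is totally unimodular, so the dual has an integral optimum \cite{Schrijver}. An integral dual solution selects pairwise disjoint groups and has value at most $1$.

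We can therefore increase an optimal $w$ to a probability distribution on $N$. By additivity, $\sum_{i\in S}w_i\ge\eta(S)$ for every $S$. The corresponding random dictatorship is $\eta$-fair.

(ii) Partition $N$ into five nonempty blocks and put $G_t=N_t\cup N_{t+1}$, with indices modulo $5$. Take the attributes
\[
\{G_1,G_3,N_5\},\qquad\{G_2,G_4,N_1\},\qquad\{G_5,N\setminus G_5\}.
\]
Assign $1/2$ to each $G_t$ and $0$ to the other groups. No three of the $G_t$ are pairwise disjoint, so the numbers are consistent. The pentagon weight is at least $5/2$.
\end{proof}

In particular, let $n\ge5$, and let $\D$ be any minimally rich domain that is single-peaked on a tree but not on a line. The transfer rule for the quotas in (ii) is unanimous and strategy-proof, and it is not decomposable. So the decomposition theorem of \cite{PRSS,PU} extends to none of these domains.

\subsection{Groups of Equal Size}
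We return to Example~\ref{eg:equal}. With $\rho=1/k$, fairness says that every $q$ votes earn one of $k$ equal seats. When $n=(k+1)q-1$, the number $q$ is the Droop quota $\lfloor n/(k+1)\rfloor+1$ \cite{Droop}.

\begin{corollary}\label{cor:droop}
Let $k,q\ge2$ and $n=(k+1)q-1$, and let $\D$ be minimally rich. A strategy-proof RSCF that always satisfies $\varphi_a(P_N)\ge\frac1k\lfloor|N(a)|/q\rfloor$ exists if and only if $\D$ is single-peaked on a tree. In that case it is unique, its probabilities are multiples of $1/k$, and it is decomposable if and only if $\D$ is single-peaked on a line.
\end{corollary}
\begin{proof}
Since $q\ge2$, we have $n\ge(k+\frac12)q$. By Observation~\ref{obs:weight}, $\omega(\eta^{q,1/k})\ge2+1/k$. Also, $\lfloor j/q\rfloor+\lfloor(n-j)/q\rfloor=k$ for $0\le j\le n$, so the quota function is constant-sum. Apply Theorems~\ref{thm:tree}, \ref{thm:unique} and~\ref{thm:line}, and formula \eqref{eq:rule}.
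\end{proof}

On a line, this rule gives one seat each to the peaks in positions $q,2q,\dots,kq$ from the left.

We finish with the best quota that a domain permits. Fix $n$ and $q$, and let $k=\lfloor n/q\rfloor$. Let $\rho(\D)$ be the largest $\rho\le1/k$ for which some strategy-proof RSCF is $\eta^{q,\rho}$-fair. Define $\rho^{\dec}(\D)$ in the same way for decomposable RSCFs. Both maxima exist by compactness, and uniform random dictatorship shows that
\[
q/n\ \le\ \rho^{\dec}(\D)\ \le\ \rho(\D)\ \le\ 1/k .
\]

\begin{theorem}\label{thm:value}
Let $k=\lfloor n/q\rfloor\ge2$.
\begin{enumerate}[(i)]
\item If $q$ divides $2n$ and $\D$ is minimally rich, then
\[
\rho(\D)=\begin{cases}1/k&\text{if $\D$ is single-peaked on a tree,}\\ q/n&\text{otherwise.}\end{cases}
\]
\item If $n-kq\le q/2$ or $k\ge4$, then for every domain $\D$,
\[
\rho^{\dec}(\D)=\begin{cases}1/k&\text{if $\D^*$ is single-peaked on a line,}\\ q/n&\text{otherwise.}\end{cases}
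\]
\end{enumerate}
\end{theorem}
\begin{proof}
The value $1/k$ is attained in the stated cases by Proposition~\ref{prop:rule} and Theorem~\ref{thm:line}. It remains to prove the upper bound $q/n$ in the other cases.

(i) If $n=kq$, the two values coincide. Otherwise $n=(k+\frac12)q$, so $q/n=2/(2k+1)$. For any larger $\rho$, Observation~\ref{obs:weight} gives $\omega(\eta^{q,\rho})>2$, and Theorem~\ref{thm:tree} applies.

(ii) Let $j=1$ if $n-kq\le q/2$, and let $j=2$ otherwise. In both cases $k\ge2j$. Put $s=jq$ and $L=2s+(n-kq)$, so that $2s\le L\le5s/2$. Partition $N$ into one block of size $1+(k-2j)q$ and $L-1$ singletons. Each group $G_t$ of Lemma~\ref{lem:arcs} then has size divisible by $q$, and each agent belongs to exactly $s$ of these groups. If a decomposable rule is $\eta^{q,\rho}$-fair and $\D^*$ is not single-peaked on a line, the lemma gives
\[
s\ \ge\ \sum_t\eta^{q,\rho}(G_t)=\frac{\rho}{q}\sum_t|G_t|=\frac{\rho\,sn}{q}.
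\]
Hence $\rho\le q/n$.
\end{proof}

Part (i) covers pairs for every $n\ge4$. For odd $n$, its two values are $2/(n-1)$ and $2/n$. Example~\ref{eg:eleven} shows that the divisibility condition in (i) cannot simply be removed.

\section{Summary}
We asked which preference domains allow strategy-proof rules to meet quotas for overlapping groups, when the quotas of disjoint groups add up. For every quota function of pentagon weight above $2$, the minimally rich domains that do so are exactly those single-peaked on a tree. If the rule must be a lottery over strategy-proof deterministic rules, the answer among all domains is single-peakedness on a line over the possible tops. Such quotas arise from three attributes and from the Droop quotas of Corollary~\ref{cor:droop}. We have not classified the domains that admit a given quota function of pentagon weight at most $2$, nor determined the best equal quota outside the ranges of Theorem~\ref{thm:value}.

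\appendix
\section*{Appendix}
\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}
Let $\D$ be single-peaked on $T$, and let $\varphi$ be strategy-proof and $\eta$-fair. Since $\eta$ is constant-sum, $\bar\eta=\eta$. At a profile $P_N$, let $K$ be the smallest subtree containing all reported tops. Call an agent \emph{outer} if her top is a leaf of $K$. We prove $\varphi(P_N)=\pi(P_N)$ by induction, first on $|K|$ and then on the number of outer agents.

If $|K|\le2$, the quotas $\eta(N(a))$ for $a\in K$ total $1$. Fairness then determines the outcome, and both rules are fair. So let $|K|\ge3$, and put $d=\varphi(P_N)-\pi(P_N)$.

\smallskip
\noindent\textbf{Step 1: $d(U)\ge0$ for every upper contour set $U$ of an outer agent.} Let $i$ be outer, with top $u$, and let $v$ be the neighbor of $u$ in $K$. Since $|K|\ge3$, the vertex $v$ is not a leaf of $K$.

Suppose first that $v\in U$. Let $P_N'$ be obtained by changing the report of $i$ to $P^v$. Either $K$ shrinks, or it stays the same and there are fewer outer agents. By induction, the two rules agree at $P_N'$. Moreover, \eqref{eq:tele} is unchanged, since the top of $i$ stays in the connected set $U$. Strategy-proofness gives
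\[
\varphi_U(P_N)\ge\varphi_U(P_N')=\pi_U(P_N')=\pi_U(P_N).
\]

Suppose next that $v\notin U$. By connectedness $U\cap K=\{u\}$, so $\pi_U(P_N)=\pi_u(P_N)$ by Proposition~\ref{prop:rule}. If $v$ is the parent of $u$, then \eqref{eq:rule} gives $\pi_u(P_N)=\eta(N(u))$. If $v$ is a child of $u$, it gives $\pi_u(P_N)=1-\eta(N\setminus N(u))$, which is the same number because $\eta$ is constant-sum. Fairness now yields $\varphi_U(P_N)\ge\eta(N(u))=\pi_U(P_N)$.

\smallskip
\noindent\textbf{Step 2: $d=0$.} Suppose not. Since $d(A)=0$, the support of $d$ has at least two elements. Every leaf of $K$ is a reported top, so outer agents exist. Fix one, and let $w$ be her worst alternative in the support of $d$.

The alternatives she strictly prefers to $w$ form an upper contour set $B$, which contains the rest of the support. By Step 1, $-d(w)=d(B)\ge0$, so $d(w)<0$. Hence $\pi_w(P_N)>0$, and $w\in K$ by Proposition~\ref{prop:rule}.

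The set $B$ is connected and avoids $w$, so it lies in one component $C$ of $T-w$. Some leaf of $K$ lies outside $C$, since otherwise $K\subseteq C$. Let $j$ be an agent whose top is that leaf. The path from her top to any member of $C$ contains $w$, so she prefers $w$ to every member of $C$. Thus $U(w,P_j)$ meets the support of $d$ only in $w$, and
\[
d(U(w,P_j))=d(w)<0 .
\]
This contradicts Step 1. \qed

\end{document}
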